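# Learning Halfspaces over 3-Sparse Vectors from $n^{3/2+o(1)}$ Examples using Spatial Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspaces over 3-sparse vectors in $\{-1,0,1\}^n$ can be learned agnostically from $O(n)$ examples at constant accuracy, but the known polynomial-time algorithm needs about $n^2$. Daniely, Linial and Shalev-Shwartz (2013) gave evidence that about $n^{3/2}$ examples are necessary for efficient learning, and conjectured that $\tilde O(n^{3/2}/\epsilon^2)$ are sufficient. We prove that the exponent $3/2$ is attainable, with no condition on the distribution, the labels or the weights. For every fixed $\epsilon$, a polynomial-time algorithm reaches error $\mathrm{opt}+\epsilon$ from $n^{3/2+o(1)}$ examples. For arbitrarily small $\epsilon$, it reaches error $(1+o(1))\,\mathrm{opt}+\epsilon$ from $n^{3/2+o(1)}\tilde O(1/\epsilon)$ examples. For $k$-sparse vectors the exponent is $k/2$. The main difficulty is that the weights may have $\Omega(n)$ different orders of magnitude. We show that any sample can be partitioned, without using its labels, so that on each piece every halfspace is close to a tensor of small norm. The proof uses spatial coupling, a technique from coding theory. We do not obtain the polylogarithmic factor or the additive $1/\epsilon^2$ rate in the conjecture.

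## 1 Introduction

In many prediction problems the number of possible features is very large, while each example activates only a few of them. Short search queries and records with a few categorical fields are typical cases. The standard model for such data is a linear classifier, or *halfspace*. When some halfspace fits the labels exactly, it can be found by linear programming. When none does, one asks for a classifier nearly as accurate as the best halfspace, which is the *agnostic learning problem*. This problem is believed to be intractable in general (Daniely, 2016). For sparse vectors it becomes tractable once the sample is large enough, and the question is how large. This sample size is known as the computational sample complexity (Decatur et al., 1999).

Daniely et al. (2013) studied the question for vectors in $\{-1,0,1\}^n$ with at most $k$ nonzero entries. For $k=2$ they used the matrix prediction method of Hazan et al. (2012) to learn efficiently from $O(n\log^3 n/\epsilon^2)$ examples. For $k=3$ their algorithm needs $O(n^2\log^3 n/\epsilon^2)$ examples, although $O(n/\epsilon^2)$ suffice with unlimited computation. They proved that no exponent below $3/2$ is possible if random 3CNF formulas with $n^{1+\mu}$ clauses are hard to refute for every $\mu<1/2$. They conjectured that $\tilde O(n^{3/2}/\epsilon^2)$ examples suffice. To our knowledge, the exponent 2 is still the best published one.

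The exponent $3/2$ is familiar from related problems. It appears in the refutation of random and semirandom constraint systems (Coja-Oghlan et al., 2007; Abascal et al., 2021) and in the completion of tensors of bounded norm (Barak and Moitra, 2016; Foster and Risteski, 2019). Kothari and Livni (2018) relate refutation to agnostic learning in general. These methods reach a halfspace through a Fourier expansion of the sign function, at a cost that grows with the number of orders of magnitude taken by the linear form. That number can be $\Omega(n)$. For instance, the inequalities $w_{i+1}>w_i+w_{i-1}$ and $w_i>0$ are labels of 3-sparse vectors, and they force exponential growth.

In this article we remove this obstacle and obtain the exponent $k/2$ for every $k\ge2$. Under the hardness assumption above, the optimal exponent for $k=3$ is therefore exactly $3/2$. Our procedure has two steps. It first partitions the sample into regular pieces, and then solves a semidefinite program. The main work is to show that on a regular piece only a subpolynomial number of orders of magnitude matter. For this we adapt spatial coupling (Kudekar et al., 2011) and its analysis by potential functions (Yedla et al., 2014; Kumar et al., 2014).

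Section 2 states the problem and writes it in terms of tensors. Section 3 describes the procedure, and Section 4 gives its guarantees. Section 5 improves the dependence on $\epsilon$ by aggregating classifiers. Section 6 concludes. All proofs are in the Appendix.

**Notation:** Logarithms are to base 2. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. For symmetric matrices, $\|\cdot\|$ is the spectral norm and $\succeq$ is the semidefinite order. The *scale* of a real number $z\ne0$ is $\lfloor\log|z|\rfloor$.

## 2 Halfspaces over Sparse Vectors

### 2.1 Sparse vectors and the learning problem

Fix $k\ge2$. Let $\mathcal X$ be the set of vectors in $\{-1,0,1\}^n$ with at most $k$ nonzero entries. A halfspace is a function $\mathbf x\mapsto\operatorname{sign}(\langle \mathbf w,\mathbf x\rangle+b)$, with arbitrary real $\mathbf w$ and $b$. The learner receives independent examples from an arbitrary distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. The error of a classifier $g$ is $\operatorname{err}(g)=\Pr[g(\mathbf x)\ne y]$, and $\mathrm{opt}$ is the smallest error of a halfspace. As in Daniely et al. (2013), the learner may return any classifier that can be evaluated in polynomial time.

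### 2.2 Connection to tensor completion

List the nonzero coordinates of $\mathbf x$ with their signs, and pad the list with blanks to length $k$. Let $i$ be the first $\lfloor k/2\rfloor$ symbols, $j$ the next $\lfloor k/2\rfloor$, and $l$ the rest, which is empty for even $k$. Then $\mathbf x$ becomes an *edge* $e=(i,j,l)$ with one vertex in each of three disjoint sets $V_1,V_2,V_3$. Their sizes satisfy
$$N:=|V_1||V_2||V_3|=(2n+1)^k,\qquad |V_t|\le\sqrt N .$$
Every halfspace can be written, for some real vertex weights, as
$$h(e)=\operatorname{sign}v(e),\qquad v(e)=w_i+w_j+w_l. \tag{1}$$
After a small change in the bias, we may assume that $v$ never vanishes.

A *hypergraph* $P$ is a finite list of edges, with repetitions allowed. Its volume $\operatorname{vol}(P)$ is the product, over $t=1,2,3$, of the number of vertices of $V_t$ occurring in $P$. For vertex sets $S_1,S_2,S_3$, let $P[S_1,S_2,S_3]$ be the list of edges whose vertex in $V_t$ lies in $S_t$ for each $t$.

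**Definition 1 (Box norm).** For a real function $f$ on $P$, let $\|f\|_\square$ be the least value of $\sum_a|c_a|$ over all representations
$$f(i,j,l)=\sum_a c_a\,x_a(i)\,y_a(j)\,z_a(l)$$
in which the functions $x_a,y_a,z_a$ take values in $[-1,1]$.

This is a norm, and $\|fg\|_\square\le\|f\|_\square\|g\|_\square$. Tensors of small box norm can be predicted from about $\sqrt N$ entries. We do not bound the box norm of (1) on the whole domain. We bound it on the pieces of a partition that depends on the sample.

## 3 Methodology

The procedure takes a list of $m\ge2$ instances, half of which are labeled, and predicts the remaining labels. Its parameters are an accuracy $\epsilon\in[1/m,1/2]$, a depth $d$, a radius $R\ge1$, and a number $\delta\le1/2$ that is the reciprocal of an integer. We put
$$L=\log(6m),\qquad \alpha=\tfrac12+\delta,\qquad \tau=\lceil L^3/\epsilon^2\rceil,\qquad \operatorname{dens}(P)=\frac{|P|}{\operatorname{vol}(P)^{\alpha}} .$$

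### 3.1 Partition determination

We would like pieces that contain no sub-hypergraph of larger density. We know no efficient way to search all sub-hypergraphs, so we search only those produced by the following experiment.

An *oriented edge* is an edge with an ordering of its three vertices. A *pattern* is a finite rooted binary tree whose leaves are marked open or closed. To *run* a pattern from a vertex $x$ of $P$, place $x$ at the root. Each internal node then draws a uniformly random oriented edge of $P$ that begins with the vertex at that node, and passes the second and third vertices to its two children. The *record* of the run is the list of vertices at the open leaves.

Given three patterns, draw a uniformly random oriented edge $E$ with vertices $(X_1,X_2,X_3)$. Run the $t$-th pattern from $X_t$, independently for $t=1,2,3$, and let $W$ be the triple of records. We call this the *tree experiment* in $P$. For a possible value $\omega$ of $W$, set
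$$Q_t(x\mid\omega)=\Pr[X_t=x\mid W=\omega],\qquad S_{t,a}(\omega)=\{x:\ 2^{-a}<Q_t(x\mid\omega)\le2^{1-a}\}, \tag{2}$$
for $a=1,2,\dots$. Note that $|S_{t,a}(\omega)|<2^a$. We call $\omega$ *improving* if some choice of $S_1,S_2,S_3$ among these sets makes $P[S_1,S_2,S_3]$ nonempty and denser than $P$.

> **Algorithm 1: Partition of the sample**
>
> 1. While some $\tau$ remaining edges have two vertices in common, remove them as a *bundle*.
> 2. If at most $\epsilon m$ edges remain, stop. Otherwise let $P$ consist of all remaining edges.
> 3. For each triple of patterns of depth at most $d$, perform the tree experiment in $P$ independently $6m\lceil\ln(m^2/\epsilon)\rceil$ times.
> 4. If some outcome is improving, replace $P$ by a denser sub-hypergraph that it yields, and go to step 3.
> 5. Declare $P$ a *piece*, remove its edges, and go to step 2.

The algorithm does not use the labels. The separate treatment of frequent pairs in step 1 is standard in semirandom refutation (Abascal et al., 2021).

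### 3.2 Estimation

We next define a convex set $\mathcal K\subseteq[-1,1]^m$ of predictions, with one coordinate $f(e)$ for each edge of the sample.

*Bundles.* We require a matrix $\mathbf M_0\succeq0$, indexed by the bundles and the vertices of the sample, with diagonal entries at most $2L$. If $e$ belongs to the bundle $u$, and $x$ is the vertex of $e$ outside the common pair, we require $f(e)=\mathbf M_0[u,x]$.

*Pieces.* Let $P$ be a piece with vertex sets $A,B,C$, and put $q=\lceil\epsilon|P|/(2\tau|C|)\rceil$. A *group* is a set of $q$ edges of $P$ with the same third vertex, distinct first vertices and distinct second vertices. For each third vertex, extract disjoint groups greedily until an attempt fails. We require a matrix $\mathbf M_P\succeq0$, indexed by $A\times B$, with diagonal entries at most $R^2$, such that every group $g$ satisfies
$$\Big(\mathbf M_P\big[(i,j'),(i',j)\big]\Big)_{(i,j,l),\,(i',j',l)\in g}\ \succeq\ f_gf_g^T . \tag{3}$$
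Here $f_g$ is the restriction of $f$ to $g$. The exchange of $j$ and $j'$ in (3) is a rearrangement that leaves each Kronecker product $xx^T\otimes yy^T$ unchanged. Rearrangements of this kind also underlie Coja-Oghlan et al. (2007) and Barak and Moitra (2016).

On edges that lie in no bundle and no group, we require $f=0$.

To build a classifier, let $m$ be even. Take $m/2$ labeled examples, $m/2-1$ unlabeled ones, and the instance $\mathbf x$ to be classified. Shuffle the $m$ instances, run Algorithm 1, and solve the semidefinite program
$$\hat f\in\arg\max_{f\in\mathcal K}\ \sum_{e\text{ labeled}}y_ef(e). \tag{4}$$
Predict $+1$ at $\mathbf x$ with probability $(1+\hat f(\mathbf x))/2$. Storing the examples and the random bits makes this a deterministic classifier.

## 4 Theoretical Analysis

### 4.1 Regularity

**Definition 2 (Regular hypergraph).** A nonempty hypergraph with at most $m$ edges is *$(\delta,d)$-regular* if, for every triple of patterns of depth at most $d$, the tree experiment is improving with probability at most $2^{-L}$.

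Regularity at depth $d$ implies regularity at every smaller depth.

**Lemma 1 (Partition).** *Algorithm 1 runs in time $C(\delta,d)\,m^{O(1)}$, with an absolute exponent. In every piece $P$, any two vertices lie together in fewer than $\tau$ edges, and*
$$|P|\ge\rho\sqrt{\operatorname{vol}(P)},\qquad\text{where }\ \rho=\epsilon m/N^{\alpha}.$$
*With probability at least $1-\epsilon$, all pieces are $(\delta,d)$-regular.*

### 4.2 Property of the regular pieces

The following theorem is the main technical result.

**Theorem 1 (Halfspaces on a regular hypergraph).** *For every $\delta$ and every $\xi>0$ there are constants $d$ and $C$ with the following property. Let $P$ be a $(\delta,d)$-regular hypergraph with at most $m$ edges, let $0<\epsilon\le1/2$, and let $h$ be any function of the form (1). Then there is $f:P\to[-1,1]$ that equals $h$ on all but $\epsilon|P|$ edges and satisfies*
$$\|f\|_\square\le m^{\xi}\epsilon^{-C}.$$

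**Remark:** The idea is as follows. On an edge where $v$ is nearly zero, each weight is nearly minus the sum of the other two. Running a pattern on such edges therefore expresses $w_x$ as a signed sum over the leaves. We split the leaves into two sets, so that $w_x\approx U-U'$. If neither $U$ nor $U'$ alone reveals much about $x$, then short sums of weights can have only few scales. The difficulty is to make both sets uninformative at once. We let the nodes of the tree perform a random walk on an interval, and assign each leaf according to the end it reaches. A potential argument then shows that if either set were informative, $P$ would have a denser sub-hypergraph of the kind that Algorithm 1 detects.

### 4.3 Property of the classifier

**Lemma 2 (Approximation and complexity of $\mathcal K$).** *Take $d$ and $C$ from Theorem 1, let $R=\lceil m^\xi\epsilon^{-C}\rceil$, and suppose that*
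$$\rho\ge R^2\tau/\epsilon^3. \tag{5}$$

*(a) If all pieces are $(\delta,d)$-regular, then for each halfspace $h$ some $f\in\mathcal K$ satisfies $\sum_e|f(e)-h(e)|\le4\epsilon m$.*

*(b) For independent uniform signs $\sigma_e$, we have $\mathbb E_\sigma\sup_{f\in\mathcal K}\sum_e\sigma_ef(e)=O(\epsilon m)$, with an absolute constant.*

**Theorem 2 (Sample complexity).** *For every $k\ge2$ and $\eta>0$ there are a constant $C$ and an algorithm with the following guarantee. For all $n$, all $\epsilon,\beta\in(0,1/2]$ and every $\mathcal D$, it uses at most*
$$n^{k/2+\eta}\,\epsilon^{-C}\log(1/\beta)$$
*examples. With probability at least $1-\beta$, it returns a classifier of error at most $\mathrm{opt}+\epsilon$. Training and prediction take time polynomial in the displayed bound, with a degree independent of $k$, $\eta$ and $\epsilon$.*

**Remark:** The constants are computable and the degree is absolute, so $\eta$ may tend to zero slowly with $n$. For fixed $k$ and $\epsilon$, this gives one polynomial-time algorithm that uses $n^{k/2+o(1)}$ examples.

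**Remark:** Theorem 3.1 of Daniely et al. (2013) excludes efficient learning from $O(n^{1+\mu})$ examples for $k=3$ under their $\mu$-R3SAT assumption, and its proof uses only $\epsilon=1/100$. If the assumption holds for every $\mu<1/2$, then the exponent in Theorem 2 is optimal for $k=3$.

## 5 Aggregated Classifiers

The power of $1/\epsilon$ in Theorem 2 depends on $\eta$. It can be reduced to one if a small multiplicative loss is allowed. We run the learner at constant accuracy on a sequence of reweighted distributions and add up its outputs. The reweighting uses the boosting potential of Kalai and Kanade (2009).

**Theorem 3 (Fast rate).** *For every $k\ge2$ and $\eta>0$ there are a constant $C$ and a polynomial-time algorithm with the following guarantee. For all $n$, all $\zeta,\epsilon\in(0,1/2]$ and every $\mathcal D$, it uses at most*
$$n^{k/2+\eta}\,\zeta^{-C}\,\frac{\log^C(2/\epsilon)}{\epsilon}$$
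*examples. With probability at least $9/10$, it returns a classifier of error at most $(1+\zeta)\,\mathrm{opt}+\epsilon$.*

Letting $\eta$ and $\zeta$ tend to zero slowly gives the second bound stated in the abstract.

## 6 Conclusion

We have shown that halfspaces with arbitrary weights over $k$-sparse vectors can be learned agnostically in polynomial time from $n^{k/2+o(1)}$ examples, at any fixed accuracy. For $k=3$ this closes the gap between the exponents $3/2$ and $2$ left by Daniely et al. (2013).

Two finer parts of their conjecture are not proved here. Our factor $n^{o(1)}$ is larger than polylogarithmic, because the patterns have size exponential in their depth. Also, the additive guarantee in Theorem 2 costs $\epsilon^{-C}$ rather than $\epsilon^{-2}$, because regularity is passed to a subset of the edges at a cost polynomial in the inverse of its density.

# Appendix

Constants in $O(\cdot)$ are absolute. The letter $C$ denotes constants that depend only on $k,\eta,\delta,\xi$ and $d$. Since the accuracy parameters are at most $1/2$, factors such as $\epsilon^{-C}$ absorb multiplicative constants.

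## A Proof of Lemma 1

Each replacement in step 4 reduces $|P|$, and there are at most $m$ pieces. Hence step 3 is executed at most $m^2$ times. The number of patterns depends only on $d$. The probabilities in (2) are computed exactly by dynamic programming from the leaves to the root. Each outcome gives at most $9m$ nonempty sets, so all triples of them can be examined. This proves the time bound.

The bound on pairs follows from step 1. In step 2 we have $\operatorname{dens}(P)\ge\epsilon m/N^\alpha$, and step 4 only increases the density. Thus $|P|\ge\rho\operatorname{vol}(P)^\alpha\ge\rho\sqrt{\operatorname{vol}(P)}$.

A hypergraph that is not regular passes step 3 with probability at most $(1-1/(6m))^{6m\ln(m^2/\epsilon)}\le\epsilon/m^2$. A union bound completes the proof. ∎

## B Proof of Theorem 1

We need four lemmas. The first turns regularity into an entropy inequality of Brascamp–Lieb type (compare Carlen and Cordero-Erausquin, 2009). It applies to every large subset of the edges, including subsets unknown to the algorithm.

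**Lemma 3 (Information inequality).** *Let $P$ be $(\delta,d)$-regular, let $0<\theta\le1/2$, and let $F\subseteq P$ have at least $\theta|P|$ edges. For any three patterns of depth at most $d$, the tree experiment in $F$ satisfies*
$$\alpha\sum_{t=1}^3I(X_t;W)\le I(E;W)+\kappa, \tag{6}$$
*where $\kappa=O(2^d\log(1/\theta)+\log L)$.*

*Proof.* Let $\nu_F$ and $\nu_P$ be the laws of the whole experiment in $F$ and in $P$. Entropies and expectations refer to $\nu_F$. The functions $Q_t$ and the word "improving" refer to $P$.

The uniform laws on the oriented edges of $F$ and of $P$ have relative entropy at most $\log(1/\theta)$. By the chain rule, the same bound holds on average for their conditional laws given the first vertex. Under $\nu_F$, the vertex at every node has the law of $X_1$. The experiment draws at most $3\cdot2^d$ edges, so
$$\mathrm{KL}(\nu_F\|\nu_P)\le\kappa_0:=3\cdot2^d\log(1/\theta).$$
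Let $p$ be the $\nu_F$-probability that $W$ is improving. The $\nu_P$-probability is at most $2^{-L}$, so data processing gives $pL\le\kappa_0+1$.

Define the positive integer $a_t$ by $X_t\in S_{t,a_t}(W)$. Then
$$\mathbb Ea_t\le1-\mathbb E\log Q_t(X_t\mid W)\le H(X_t\mid W)+\kappa_0+1 .$$
A positive integer variable with mean $\mu$ has entropy at most $\log\mu+2$. Since $H(X_t)\le L$, we get $H(a_t)=O(\log L+\kappa_0)$.

Condition on $W$ and $(a_1,a_2,a_3)$. If $W$ is not improving, the number of possible values of $E$ is at most
$$6\operatorname{dens}(P)\,2^{\alpha(a_1+a_2+a_3)},$$
where the factor 6 counts the orientations. If $W$ is improving, there are at most $2^L$ values. This is at most $2^{4L}$ times the displayed quantity, because $\operatorname{dens}(P)\ge2^{-3L}$. Therefore
$$\begin{aligned}
H(E\mid W)&\le\sum_tH(a_t)+\log(6\operatorname{dens}(P))+\alpha\sum_t\mathbb Ea_t+4pL\\
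&\le\log\operatorname{dens}(P)+\alpha\sum_tH(X_t\mid W)+O(\kappa_0+\log L).
\end{aligned}$$
On the other hand, $H(E)\ge\log(\theta|P|)$ and $\sum_tH(X_t)\le\log\operatorname{vol}(P)+3\log3$. Hence
$$H(E)\ge\log\operatorname{dens}(P)+\alpha\sum_tH(X_t)-O(\kappa_0).$$
Subtracting the two bounds gives (6). ∎

**Lemma 4 (Spatial coupling).** *For an integer $J\ge1$, put $r=J^2$, $T=2rJ+1$ and $d=TJ$. Let $F$ be a nonempty hypergraph with at most $m$ edges that satisfies (6) for all patterns of depth at most $d$. Suppose that $|v|\le\gamma$ on $F$, and let $X$ be the first vertex of a uniformly random oriented edge of $F$. Then there are real random variables $U,U'$, each taking at most $m^C$ values, such that*
$$|w_X-(U-U')|\le2^d\gamma,\qquad I(X;U),\ I(X;U')\le\frac{O(L/J)+\kappa}{\delta}.$$

*Proof.* **Step 1: Three functionals.** A *channel* $\mathsf A$ is a finitely supported distribution on patterns. Its output $W_{\mathsf A}$ consists of a pattern drawn from $\mathsf A$ and the record of its run from $X$ in $F$. Let $\mathsf 0$ and $\mathsf 1$ be the single closed leaf and the single open leaf. Let $\mathsf A*\mathsf B$ be the channel that joins independent patterns from $\mathsf A$ and $\mathsf B$ under a new root. Define
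$$\iota(\mathsf A)=I(X;W_{\mathsf A}),\qquad b(\mathsf A,\mathsf B)=I(W_{\mathsf A};W_{\mathsf B}),$$
where the two outputs are independent given $X$. In the tree experiment, let $W_1,W_2,W_3$ be the outputs of $\mathsf A,\mathsf B,\mathsf C$ from $X_1,X_2,X_3$. Define
$$c(\mathsf A,\mathsf B,\mathsf C)=H(W_1)+H(W_2)+H(W_3)-H(W_1,W_2,W_3).$$

The patterns are independent of each other and of the starting vertices, and they are part of the outputs. So $\iota$, $b$ and $c$ are linear in each argument, and we extend them to signed combinations of patterns. Both $b$ and $c$ are symmetric, the latter because $(X_1,X_2,X_3)$ is exchangeable. Given $X_3$, the pair $(W_1,W_2)$ is an output of $\mathsf A*\mathsf B$. Hence
$$c(\mathsf A,\mathsf B,\mathsf C)=c(\mathsf A,\mathsf B,\mathsf 0)+b(\mathsf A*\mathsf B,\mathsf C). \tag{7}$$
On channels, $\iota$ and $b$ lie in $[0,L]$, and $c$ lies in $[0,2L]$.

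Write $\mathsf A\le\mathsf B$ if an output of $\mathsf A$ can be simulated from an output of $\mathsf B$ without knowing $X$. This order is preserved by $*$ and by averaging, and $\mathsf 0\le\mathsf A\le\mathsf 1$ for every $\mathsf A$. If $\mathsf A\le\mathsf B$, then
$$0\le b(\mathsf B,\mathsf C)-b(\mathsf A,\mathsf C)\le\iota(\mathsf B)-\iota(\mathsf A). \tag{8}$$
Indeed, when $W_{\mathsf A}$ is simulated from $W_{\mathsf B}$, the middle term is $I(W_{\mathsf B};W_{\mathsf C}\mid W_{\mathsf A})$ and the right term is $I(W_{\mathsf B};X\mid W_{\mathsf A})$.

Now use one channel $\mathsf V$ of depth at most $d$ at all three vertices. By conditional independence,
$$I(E;W)=3\iota(\mathsf V)-c(\mathsf V,\mathsf V,\mathsf V),$$
$$I(X_t;W)=\iota(\mathsf V)+\iota(\mathsf V*\mathsf V)-b(\mathsf V,\mathsf V*\mathsf V)\ \ge\ \iota(\mathsf V).$$
Average (6) over the patterns and substitute these expressions. Since $\alpha=\frac12+\delta$, we obtain
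$$3\delta\,\iota(\mathsf V)\le\tfrac32\big[\iota(\mathsf V)-\iota(\mathsf V*\mathsf V)\big]+\tfrac32b(\mathsf V,\mathsf V*\mathsf V)-c(\mathsf V,\mathsf V,\mathsf V)+\kappa. \tag{9}$$

**Step 2: The coupled recursion.** Define channels $\mathsf A_s^u$ for positions $s\in\mathbb Z$ and times $0\le u\le d$. At all times, $\mathsf A^u_s=\mathsf 0$ for $s\le-T$ and $\mathsf A^u_s=\mathsf 1$ for $s\ge T$. For $|s|<T$, set
$$\mathsf A^0_s=\mathsf 1,\qquad \mathsf A_s^{u+1}=\mathsf V_s^u*\mathsf V_s^u,$$
where for every $s\in\mathbb Z$
$$\mathsf V_s^u=\frac1{2r+1}\sum_{|s'-s|\le r}\mathsf A^u_{s'}.$$
By induction, $\mathsf A_s^u$ has depth at most $u$, is nondecreasing in $s$, and is nonincreasing in $u$.

The sum $\sum_{|s|<T}\iota(\mathsf A_s^u)$ lies in $[0,2TL]$. So there is $u<d$ for which the nonnegative numbers $\varepsilon_s=\iota(\mathsf A_s^u)-\iota(\mathsf A_s^{u+1})$ satisfy
$$\sum_s\varepsilon_s\le2TL/d=2L/J. \tag{10}$$
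Fix this $u$ and omit it from the notation. Write $\mathsf A'_s=\mathsf V_s*\mathsf V_s$ for every $s$.

Divide $[0,2rJ]$ into $J$ intervals of length $2r$. By monotonicity, one of them, with center $z$, satisfies
$$\iota(\mathsf A_{z+r})-\iota(\mathsf A_{z-r})\le L/J. \tag{11}$$
Put $b_0=b(\mathsf A_{z-r},\mathsf A_{z-r})$. We have $\mathsf A_{z-r}\le\mathsf V_z\le\mathsf A_{z+r}$ and $\mathsf A'_z\le\mathsf A_z\le\mathsf A_{z+r}$. From (8), (10) and (11),
$$\iota(\mathsf V_z)-\iota(\mathsf A'_z)\le3L/J,\qquad b(\mathsf V_z,\mathsf A'_z)\le b_0+2L/J. \tag{12}$$

**Step 3: A telescoping sum.** Let $c_s=c(\mathsf V_s,\mathsf V_s,\mathsf V_s)$. The difference
$$\mathsf V_{s+1}-\mathsf V_s=\frac{\mathsf A_{s+r+1}-\mathsf A_{s-r}}{2r+1}$$
has $\ell_1$ norm at most $1/r$. Expand $c_{s+1}$ by trilinearity, and apply (7) to the terms that are linear in this difference. The other terms total at most $8L/r^2$ in absolute value. Thus
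$$c_{s+1}-c_s\ge\frac3{2r+1}\Big[b(\mathsf A'_s,\mathsf A_{s+r+1})-b(\mathsf A'_s,\mathsf A_{s-r})\Big]-\frac{8L}{r^2}.$$
For every $s<T$, the bracket is at least
$$b(\mathsf A_s,\mathsf A_{s+r})-b(\mathsf A_{s-r},\mathsf A_s)-\varepsilon_s .$$
For $|s|<T$ this follows from (8), since $\mathsf A'_s\le\mathsf A_s$. For $s\le-T$ the last expression is zero, and the bracket is nonnegative by (8).

Sum over $-T-r\le s<z$. There are at most $2T\le6rJ$ terms, and $c_{-T-r}=0$. The terms involving $b$ cancel except for the last $r$. Using (10) and $r=J^2$, we get
$$c_z\ge\frac3{2r+1}\sum_{s=z-r}^{z-1}b(\mathsf A_s,\mathsf A_{s+r})-O(L/J)\ge\tfrac32b_0-O(L/J). \tag{13}$$
Insert (12) and (13) into (9) with $\mathsf V=\mathsf V_z$. The terms in $b_0$ cancel, leaving $3\delta\,\iota(\mathsf V_z)\le O(L/J)+\kappa$. Since $\mathsf A^d_0\le\mathsf A_0\le\mathsf A_{z-r}\le\mathsf V_z$, it follows that
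$$\iota(\mathsf A_0^d)\le\frac{O(L/J)+\kappa}{\delta}. \tag{14}$$

**Step 4: Splitting the leaves.** A pattern with law $\mathsf A_0^d$ can be generated by a branching random walk. The root has position 0. A node is a leaf if its depth is $d$ or its position $s$ satisfies $|s|\ge T$. Otherwise it has two children, with independent uniform positions in $\{s-r,\dots,s+r\}$. The open leaves are those with position greater than $-T$.

Run this tree from $X$. Give each leaf the weight of its vertex, multiplied by $(-1)^{\text{depth}}$. Let $U$ be the sum over the open leaves, and let $-U'$ be the sum over the closed leaves. At an internal node, the weights at the node and its two children add up to a number in $[-\gamma,\gamma]$. There are fewer than $2^d$ internal nodes, so $|w_X-(U-U')|\le2^d\gamma$. The number of patterns is bounded in terms of $d$, and there are at most $3m$ vertices. So $U$ and $U'$ take at most $m^C$ values.

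Since $U$ is a function of the output of $\mathsf A_0^d$, we have $I(X;U)\le\iota(\mathsf A_0^d)$. The variable $U'$ is a function of the positions and of the vertices at leaves with position less than $T$. The positions are independent of $X$, and their law is invariant under $s\mapsto-s$. Hence also $I(X;U')\le\iota(\mathsf A_0^d)$. The lemma follows from (14). ∎

**Definition 3 (Shared set).** Let $K\ge2$ and $\gamma\ge0$. A set $Z\subset\mathbb R$ is *$(K,\gamma)$-shared* if there is a probability measure $\pi$ on at most $2^K$ real numbers with the following property. For each $z\in Z$ there is a random pair $(U,U')$ such that $|z-(U-U')|\le\gamma$ always holds, and the laws of $U$ and $U'$ are both at most $K\pi$.

A union of $B$ such sets is $(BK,\gamma)$-shared, by averaging their measures. The next lemma is an analogue for real numbers of the logarithmic dimension bound for two-query locally decodable codes (Goldreich et al., 2006).

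**Lemma 5 (Few scales).** *Let $Z$ be $(K,\gamma)$-shared.*

*(a) The nonzero $z\in Z$ with $|z|\ge4\gamma$ have at most $12K^2$ different scales.*

*(b) The nonzero signed sums of at most four elements of $Z$ with absolute value at least $16\gamma$ have at most $12K^8$ different scales.*

*Proof.* (a) For $u$ in the support of $\pi$, let $M(u,t)$ be the number of support points within distance $t$ of $u$. Call an integer $\lambda$ *active* at $u$ if $M(u,2^{\lambda+3})\ge2M(u,2^{\lambda-3})$. Since $1\le M\le2^K$, each residue class modulo 6 contains at most $K$ integers active at $u$.

Let $z\in Z$ have scale $\lambda$ and $|z|\ge4\gamma$. Then $2^{\lambda-1}\le|U-U'|\le2^{\lambda+2}$. The intervals of radius $2^{\lambda-3}$ around $U$ and $U'$ are disjoint, and both lie within distance $2^{\lambda+3}$ of each center. So $\lambda$ is active at the center whose interval has fewer support points, or at both in case of a tie. It follows that $1\le2K\,\pi\{u:\lambda\text{ is active at }u\}$. Summing over $\lambda$ gives at most $2K\cdot6K$ scales.

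(b) Exchanging $U$ and $U'$ represents $-z$. Taking $U=U'$ with law $\pi$ represents 0. Adding four independent pairs shows that the signed sums form a $(K^4,4\gamma)$-shared set, with the fourfold convolution of $\pi$ as its measure. Apply (a). ∎

**Lemma 6 (Sharing the weights).** *For every $\delta$ and every $\xi>0$ there are $d$ and $C$ with the following property. Let $P$ be $(\delta,d)$-regular with at most $m$ edges. Let the vertex weights be arbitrary real numbers, and let $\gamma\ge0$ and $0<\theta\le1/2$. Then there is a vertex set $S$ such that:*

*(a) the set $\{w_x:x\in S\}$ is $(m^\xi\theta^{-C},\,2^d\gamma)$-shared;*

*(b) at most $\theta|P|$ edges with $|v(e)|\le\gamma$ have a vertex outside $S$.*

*Proof.* Let $F\subseteq P$ have at least $\theta|P|$ edges, all with $|v|\le\gamma$. Lemmas 3 and 4 give $U,U'$ whose mutual informations with $X$ are at most
$$\ell=\delta^{-1}\,O\big(L/J+2^d\log(1/\theta)+\log L\big).$$
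Let $\pi_1,\pi_2$ be their laws, and let $\pi_1^x,\pi_2^x$ be their laws given $X=x$. Call $x$ *good* if
$$\mathrm{KL}(\pi_1^x\|\pi_1)+\mathrm{KL}(\pi_2^x\|\pi_2)\le12\ell .$$
By Markov's inequality, $X$ is good with probability at least $5/6$. Hence at least half of the edges of $F$ have three good vertices.

Fix a good $x$. The negative part of a log-likelihood ratio has mean at most 1. So the positive parts of $\log(\pi_1^x(U)/\pi_1(U))$ and $\log(\pi_2^x(U')/\pi_2(U'))$ have conditional means at most $12\ell+1$. With conditional probability at least $1/2$, both ratios are therefore at most $K_0=2^{48\ell+4}$. Conditioned on this event, both laws are at most $4K_0(\pi_1+\pi_2)/2$.

Choose $J$, and with it $d$, so that the term $L/J$ contributes at most $\xi L/2$ to $48\ell$. Then $K_0\le m^{\xi/2}L^C\theta^{-C}$. Since $L^C$ is at most a constant times $m^{\xi/2}$, the weights of the good vertices are $(m^\xi\theta^{-C},2^d\gamma)$-shared for a suitable $C$.

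Start with $F=\{e\in P:|v(e)|\le\gamma\}$ and $S=\emptyset$. While $|F|\ge\theta|P|$, add the good vertices of $F$ to $S$, and delete from $F$ the edges contained in $S$. There are at most $1+\log(1/\theta)$ rounds. Taking the union of the shared sets only increases $C$. ∎

We now prove Theorem 1.

**Parameters.** Let $d_1,C_1$ be given by Lemma 6 for $\xi_1=\xi/16$. Then let $d_2,C_2$ be given by Lemma 6 for $\xi_2=\xi/(36+32C_1)$. Put $d=\max(d_1,d_2)$ and
$$K_2=m^{\xi_2}(\epsilon/9)^{-C_2},\qquad B=\lceil108K_2^2/\epsilon\rceil,\qquad K_1=m^{\xi_1}\big(\epsilon/(3B)\big)^{-C_1}.$$

**Bands.** Let $\gamma_0=0$. For $1\le a\le B$, let $\gamma_a$ be the $\lceil a|P|/B\rceil$-th smallest of the numbers $|v(e)|$, $e\in P$. *Band* $a$ consists of the edges with $\gamma_{a-1}<|v(e)|<\gamma_a$. It has at most $|P|/B$ edges.

For each $a$, apply Lemma 6 with exponent $\xi_1$, with $\gamma=\gamma_a$ and with $\theta=\epsilon/(3B)$. Call the resulting set $S_a$. Let $a(x)$ be the least $a$ with $x\in S_a$, and let $a(x)=B+1$ if there is none. The weights of the vertices with $a(x)\le a$ are $(BK_1,2^{d_1}\gamma_a)$-shared.

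Let $\Lambda$ be the set of the following scales, taken over all $1\le a\le B$:

1. the scales of the numbers in $[\gamma_a,\,2^{d_1+4}\gamma_a]$;
2. the scales of the signed sums of at most four weights $w_x$ with $a(x)\le a$, whenever the sum has absolute value at least $2^{d_1+4}\gamma_a$.

By Lemma 5(b),
$$|\Lambda|\le B\big(d_1+5+12(BK_1)^8\big)\le m^{8\xi_1+2\xi_2(9+8C_1)}\epsilon^{-C}=m^\xi\epsilon^{-C}. \tag{15}$$
The same bound holds for $B$.

**Discarded edges.** First discard, for each $a$, the edges of band $a$ that have a vertex outside $S_a$. There are at most $\epsilon|P|/3$ in total.

Next discard, for each $a$, the edges of band $a$ that have two vertices $x$ with $a(x)=a$. To count them, consider the first two coordinates and the auxiliary weights
$$w'_i=2^{a(i)},\qquad w'_j=-2^{a(j)},\qquad w'_l=0 .$$
These sum to zero on exactly the edges with $a(i)=a(j)$. Apply Lemma 6 to them with exponent $\xi_2$, with $\gamma=0$ and with $\theta=\epsilon/9$, and then apply Lemma 5(a). Apart from $\epsilon|P|/9$ edges, the common value $a(i)=a(j)$ belongs to a set of at most $12K_2^2$ indices. The bands with these indices contain at most $12K_2^2|P|/B\le\epsilon|P|/9$ edges. The other two pairs of coordinates are treated in the same way. Altogether, at most $\epsilon|P|$ edges are discarded.

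**Far edges.** Let $\lambda(e)$ be the scale of $v(e)$. Call $e$ *near* if $\lambda(e)$ or $\lambda(e)+1$ belongs to $\Lambda$, and *far* otherwise. By item 1, a far edge lies in some band $a$ and satisfies
$$|v(e)|>2^{d_1+4}\gamma_{a-1}. \tag{16}$$
Suppose that it was not discarded. Then all its vertices have $a(x)\le a$, and at most one has $a(x)=a$. If all three had $a(x)\le a-1$, then (16) and item 2 would give $\lambda(e)\in\Lambda$. So exactly one vertex has $a(x)=a$. We call it the *leader* of $e$.

We claim that two undiscarded far edges $e,e'$ with the same leader $x$ have the same sign. Both lie in band $a=a(x)$. Suppose that their signs differ, with $|v(e)|\ge|v(e')|$. Then
$$|v(e)|\le|v(e)-v(e')|\le2|v(e)| .$$
The weight $w_x$ cancels in $v(e)-v(e')$, which leaves a signed sum of four weights whose vertices have index at most $a-1$. By (16) and item 2, its scale belongs to $\Lambda$. That scale is $\lambda(e)$ or $\lambda(e)+1$, so $e$ is near, a contradiction.

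Let $\chi(x)$ be the common sign of the edges led by $x$, and let $\chi(x)=1$ if there are none. Define $g(e)=\chi(x)$ if $x$ is the unique vertex of $e$ with the largest index and $a(x)\le B$. Otherwise let $g(e)=0$. Then $g=h$ on all undiscarded far edges. Summing over the position and the index of $x$ writes $g$ as a sum of $3B$ products, so $\|g\|_\square\le3B$.

**The approximation.** Let $\varphi$ be the piecewise linear function that vanishes outside $[1/2,2]$, equals 1 at 1, and is linear on $[1/2,1]$ and $[1,2]$. Put
$$\psi_\lambda(e)=\varphi\big(2^{-\lambda}v(e)\big)-\varphi\big(-2^{-\lambda}v(e)\big).$$
Then $\psi_\lambda=h|\psi_\lambda|$ and $\sum_\lambda|\psi_\lambda(e)|=1$. Only $\lambda(e)$ and $\lambda(e)+1$ contribute to this sum.

The Fourier transform of $\varphi$ is integrable. For real $t$ and $t_0$, the addition formulas give $\|\cos(tv+t_0)\|_\square\le4$. By Fourier inversion, $\psi_\lambda$ and $|\psi_\lambda|$ have box norm $O(1)$, uniformly in $\lambda$.

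With $\Lambda^+=\Lambda+\{-1,0,1\}$, define
$$f=\sum_{\lambda\in\Lambda^+}\psi_\lambda+\Big(1-\sum_{\lambda\in\Lambda^+}|\psi_\lambda|\Big)g .$$
At each edge, $f$ is a convex combination of $h$ and $g$, so $|f|\le1$. At a near edge, the coefficient of $h$ is 1. At an undiscarded far edge, $g=h$. Thus $f=h$ on all but $\epsilon|P|$ edges. Finally, $\|f\|_\square=O(|\Lambda|B)\le m^{2\xi}\epsilon^{-C}$ by (15). Replacing $\xi$ by $\xi/2$ proves the theorem. ∎

## C Proof of Lemma 2

We use the following bound (Tropp, 2015, Theorem 4.1.1). For fixed symmetric $p\times p$ matrices $Z_a$ and independent uniform signs $\sigma_a$,
$$\mathbb E\Big\|\sum_a\sigma_aZ_a\Big\|\le\Big(2\ln(2p)\,\Big\|\sum_aZ_a^2\Big\|\Big)^{1/2}. \tag{17}$$
The normalization by degrees in the next lemma follows Hsieh et al. (2023).

**Lemma 7 (Signed matchings).** *Let $Y_a$ be independent symmetric $p\times p$ random matrices with mean zero and entries in $\{0,\pm1\}$. Suppose that each has a fixed support, with at most one nonzero entry in each row. Let $s$ be the sum of the sizes of the supports. Then*
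$$\mathbb E\sup\Big\{\Big\langle\sum_aY_a,\mathbf M\Big\rangle:\ \mathbf M\succeq0,\ \mathbf M_{uu}\le1\text{ for all }u\Big\}=O\big(\sqrt{sp\log(2p)}\big).$$

*Proof.* Assume $s>0$. The matrix $D=\sum_aY_a^2$ is diagonal, is not random, and has trace $s$. Put $\Gamma=D+(s/p)\mathbf I$ and $Z_a=\Gamma^{-1/2}Y_a\Gamma^{-1/2}$. Then
$$\sum_aZ_a^2\preceq\frac ps\,\Gamma^{-1/2}D\,\Gamma^{-1/2}\preceq\frac ps\,\mathbf I .$$
Symmetrization and (17) give $\mathbb E\|\sum_aZ_a\|=O(\sqrt{(p/s)\log(2p)})$. For every feasible $\mathbf M$,
$$\Big\langle\sum_aY_a,\mathbf M\Big\rangle\le\Big\|\sum_aZ_a\Big\|\operatorname{tr}(\Gamma\mathbf M)\le2s\,\Big\|\sum_aZ_a\Big\| .$$
The lemma follows. ∎

**Part (a).** For a bundle $u$, let $z_u$ be the sum of the weights of its common pair. For a vertex $x$, let $z_x=-w_x$. On bundled edges, $h(e)=\operatorname{sign}(z_u-z_x)$. Replace these numbers by their ranks, written in binary with a common length of at most $2L$ digits.

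We use vectors indexed by nonempty binary strings. Give $x$ the indicator vector of the prefixes of its rank. For each prefix of the rank of $u$, give $u$ an entry at that prefix with its last digit flipped. This entry is $+1$ if the original digit is 1, and $-1$ otherwise. Only the first differing digit contributes to the inner product of the two vectors, which therefore equals $h(e)$. The Gram matrix of these vectors is a feasible $\mathbf M_0$.

On a piece $P$, take $f$ from Theorem 1. Since $\|f\|_\square\le R$, there are random functions $x,y,z$ with values in $[-1,1]$ such that $f(i,j,l)=R\,\mathbb E[x(i)y(j)z(l)]$. Put $\mathbf M_P=R^2\,\mathbb E[xx^T\otimes yy^T]$. For a group $g$ with third vertex $l$, let $\phi$ be the vector $(x(i)y(j))_{(i,j,l)\in g}$. The left side of (3) is
$$R^2\,\mathbb E[\phi\phi^T]\succeq R^2\,\mathbb E[z(l)^2\phi\phi^T]\succeq f_gf_g^T,$$
so (3) holds.

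When an attempt to form a group at a vertex $l$ fails, the remaining edges at $l$ have a maximal matching of size at most $q-1$ in their first two coordinates. By Lemma 1, at most $2\tau(q-1)$ edges remain at $l$. So at most $2\tau(q-1)|C|\le\epsilon|P|$ edges of $P$ lie in no group. At most $\epsilon m$ further edges lie in no bundle or piece. We set $f=0$ on all these edges, which contributes at most $2\epsilon m$ to $\sum_e|f(e)-h(e)|$. The exceptional edges of Theorem 1 contribute at most another $2\epsilon m$.

**Part (b).** For the bundles, apply Lemma 7 with one matrix for each bundled edge $e$, having the entry $\sigma_e$ at $(u,x)$ and at $(x,u)$. Condition (5) implies $m\ge\tau\sqrt N$. Hence $p\le m/\tau+3\sqrt N\le4m/\tau$, while $s\le2m$. The contribution of the bundles is $O(Lm\sqrt{L/\tau})=O(\epsilon m)$.

Now let $P$ be a piece with $G\le|P|/q$ groups. For a group $g$, let $Y_g$ have the entry $\sigma_e\sigma_{e'}$ at $((i,j'),(i',j))$, for each ordered pair of distinct edges $e=(i,j,l)$ and $e'=(i',j',l)$ of $g$. The row $(i,j')$ determines the pair. So the matrices $Y_g$ satisfy the conditions of Lemma 7, with $p=|A||B|$ and $s\le Gq^2$.

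By the Cauchy–Schwarz inequality and (3),
$$\Big(\sum_g\langle\sigma_g,f_g\rangle\Big)^2\le G\sum_g\langle\sigma_g,f_g\rangle^2\le G\Big(R^2Gq+\Big\langle\sum_gY_g,\mathbf M_P\Big\rangle\Big).$$
Lemma 7 then gives
$$\Big(\frac1{|P|}\,\mathbb E\sup_{f\in\mathcal K}\sum_{e\in P}\sigma_ef(e)\Big)^2\le R^2\left(\frac1q+O\left(\sqrt{\frac{|A||B|L}{|P|q}}\right)\right). \tag{18}$$
By Lemma 1, $|P|^2\ge\rho^2|A||B||C|$ and $|P|\le\tau|A||B|$. Hence $|P|/|C|\ge\rho^2/\tau$. From the definition of $q$,
$$q\ge\frac{\epsilon\rho^2}{2\tau^2},\qquad |P|q\ge\frac{\epsilon\rho^2|A||B|}{2\tau}.$$
By (5), the right side of (18) is $O(\epsilon^2)$. Each piece therefore contributes $O(\epsilon|P|)$, and the sizes of the pieces sum to at most $m$. ∎

## D Proof of Theorem 2

Condition (5) holds if $m^{1-2\xi}\ge N^{1/2+\delta}L^3\epsilon^{-C}$ for a suitable $C$. Choose $\delta$ and $\xi$ small in terms of $k$ and $\eta$. Then, after increasing $C$, the condition holds for some even $m\le n^{k/2+\eta}\epsilon^{-C}$.

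Draw $m$ independent examples $(e_t,y_t)$. The first $m/2$ are the labeled examples, and the last is the test example. Because the instances are shuffled and Algorithm 1 ignores the labels, the joint law of the examples and of $\mathcal K$ is invariant under permutations of the indices. Write
$$\Sigma_1(f)=\sum_{t\le m/2}y_tf(e_t),\qquad \Sigma_2(f)=\sum_{t>m/2}y_tf(e_t).$$
For each $t\le m/2$ independently, exchange examples $t$ and $t+m/2$ with probability $1/2$. This leaves the joint law unchanged, so
$$\mathbb E\sup_{f\in\mathcal K}\big[\Sigma_1(f)-\Sigma_2(f)\big]\le2\,\mathbb E\sup_{f\in\mathcal K}\sum_{t\le m}\sigma_tf(e_t)=O(\epsilon m).$$
Here we used Lemma 2(b), and the fact that restricting a Rademacher sum to half of its terms does not increase its expected supremum.

Apply Lemmas 1 and 2(a) to an optimal halfspace. They give
$$\mathbb E\,\Sigma_1(\hat f)\ge\frac m2(1-2\,\mathrm{opt})-O(\epsilon m).$$
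The same lower bound therefore holds for $\mathbb E\,\Sigma_2(\hat f)$. The last $m/2$ examples are treated symmetrically, so $\mathbb E[y_m\hat f(e_m)]\ge1-2\,\mathrm{opt}-O(\epsilon)$. The classifier thus has expected error at most $\mathrm{opt}+O(\epsilon)$. After rescaling $\epsilon$, we may take this to be $\mathrm{opt}+\epsilon/4$.

By Markov's inequality, the error is at most $\mathrm{opt}+\epsilon/2$ with probability at least $\epsilon/4$. Build $O(\epsilon^{-1}\log(1/\beta))$ independent classifiers. Select the best of them on $O(\epsilon^{-2}\log(1/(\epsilon\beta)))$ fresh examples. By Hoeffding's inequality, its error is at most $\mathrm{opt}+\epsilon$ with probability at least $1-\beta$.

It suffices to solve (4) to additive error 1. The program has size $m^{O(1)}$ and a polynomially bounded feasible region. In the space of its free variables, the region contains a ball of inverse polynomial radius around the point $f=0$, $\mathbf M_0=\mathbf I$, $\mathbf M_P=(R^2/2)\mathbf I$. The ellipsoid method therefore takes time $m^{O(1)}$. The factor $C(\delta,d)$ in Lemma 1 is absorbed by $\epsilon^{-C}$, so the degree of the running time is absolute. ∎

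## E Proof of Theorem 3

Let $\varphi(z)=\exp(-z)$ for $z\ge0$, and $\varphi(z)=1-z$ for $z<0$. Put $a=\zeta/48$ and $B=\lceil\ln(2/(a^2\epsilon))\rceil$. For a score function $G:\mathcal X\to[-B,B]$, define
$$\Phi=\mathbb E\,\varphi(yG(\mathbf x)),\qquad u(\mathbf x,y)=\min\{1,\exp(-yG(\mathbf x))\},\qquad \mu=\mathbb E\,u .$$
Then $\mu\le\Phi\le(1+B)\mu$. Let $\mathcal D_G$ be $\mathcal D$ reweighted by $u/\mu$, and write $c(g)=\mathbb E_{\mathcal D_G}[y\,g(\mathbf x)]$. Let $s=\operatorname{sign}G$, with ties broken as $+1$. Note that $u=1$ wherever $s$ errs.

Start with $G=0$ and repeat the following steps.

1. Estimate $\mu$ well enough to conclude either that $\mu\le\epsilon$ or that $\mu\ge\epsilon/2$. In the first case return $s$, whose error is at most $\mu\le\epsilon$.
2. Apply Theorem 2 to $\mathcal D_G$ with accuracy $a$, using rejection sampling. Call its output $g$.
3. Estimate $c(g)$, $c(s)$ and $c(-s)$ to within $a$. If all estimates are below $4a$, return $s$.
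4. Otherwise let $g^*$ be the candidate with the largest estimate. Replace $G$ by $G+ag^*$, truncated to $[-B,B]$.

Assume for now that all estimates and calls succeed. In step 4 we have $c(g^*)\ge3a$. Also $\varphi'(yG)=-u$, and $\varphi''\le2u$ almost everywhere within distance $a$ of $yG$. Truncation increases $\Phi$ by at most $\exp(-B)\le a^2\mu$. So $\Phi$ decreases by at least
$$3a^2\mu-a^2\mu-a^2\mu\ge\frac{a^2\Phi}{1+B}.$$
Initially $\Phi=1$, and the procedure continues only while $\Phi\ge\epsilon/2$. There are therefore $O(B^2/a^2)$ rounds.

Suppose that the procedure stops in step 3, and let $h$ be an optimal halfspace for $\mathcal D$. Then $|c(s)|\le5a$ and $c(h)\le c(g)+2a\le7a$. Since $\mu\,c(s)=\mu-2\operatorname{err}(s)$, we get $\mu\le4\operatorname{err}(s)$. Since $u\le1$, with equality wherever $s$ errs,
$$2\big(\operatorname{err}(s)-\mathrm{opt}\big)\le\mu\big(c(h)-c(s)\big)\le12a\mu\le\zeta\operatorname{err}(s).$$
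Hence $\operatorname{err}(s)\le\mathrm{opt}/(1-\zeta/2)\le(1+\zeta)\,\mathrm{opt}$.

Give each estimate and each call a failure probability equal to a small constant times $a^2/B^2$. Step 1 uses $O(\epsilon^{-1}\log(B/a))$ examples. Each draw from $\mathcal D_G$ uses at most $2/\epsilon$ examples in expectation. We stop the algorithm if it exceeds the bound on the number of rounds, or 100 times the bound on the expected number of examples. This gives the stated sample size, with total failure probability at most $1/10$. Each score function is built from $O(B^2/a^2)$ stored classifiers, so training and prediction take polynomial time. ∎
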